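\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bsig}{{\boldsymbol{\sigma}}}
\newcommand{\brho}{{\boldsymbol{\rho}}}
\newcommand{\btau}{{\boldsymbol{\tau}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm{d}}
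\newcommand{\GS}{\mathrm{GS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Band}{\mathrm{Band}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{The Spherical Parisi Lower Bound and Its Tree of Pure States\\ by Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Sellke proved the lower bound in the spherical Parisi formula by constructing an ultrametric tree of pure states with exponentially large branching. We give a short proof of their theorem in its full generality. The main observation is that, across each gap in the overlap support, the model can be compared to one whose mixture is a logarithm, and that Subag's Hessian bound for the logarithmic model is exactly the energy required. The same comparison handles the external field and the free energy of the pure states. Exponential branching comes from Chatterjee's disorder chaos argument, applied to moments of order proportional to the dimension. Beyond standard Gaussian tools and the top eigenvalue of a GOE matrix, the only probabilistic result we quote is Talagrand's positivity principle. We use no Kac--Rice formula, second moment method, cavity computation or Guerra bound.
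\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $g_{i_1,\ldots,i_p}$ be independent standard Gaussians, and let $\gamma_p\ge0$ satisfy $\sum_{p\ge1}2^p\gamma_p^2<\infty$. The mixed $p$-spin Hamiltonian with \textbf{mixture} $\xi(t)=\sum_{p\ge1}\gamma_p^2t^p$ is
\begin{equation}\label{eq:H}
H_N(\bsig)=\sum_{p\ge1}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\ldots,i_p=1}^N g_{i_1,\ldots,i_p}\sigma_{i_1}\cdots\sigma_{i_p}.
\end{equation}
The term $p=1$ is the external field. In terms of the \textbf{overlap} $R(\bsig,\brho)=\la\bsig,\brho\ra/N$, the covariance of $H_N$ is $N\xi(R(\bsig,\brho))$. We use the normalized length $\|\bsig\|=R(\bsig,\bsig)^{1/2}$ and the sphere $\cS_N=\{\bsig\in\bbR^N:\|\bsig\|=1\}$. Spheres always carry their uniform probability measure. The free energy is
\[
F_N=\frac1N\log\int_{\cS_N}\exp H_N(\bsig)\,\de\bsig .
\]

Its limit is given by Parisi's formula \cite{Par79}, which we write in the form of Crisanti and Sommers \cite{CS92}. Let $\nu$ be a probability measure supported in $[0,\hat q]$ for some $\hat q<1$. Put $x(q)=\nu([0,q])$ and $\hat x(q)=\int_q^1x(s)\,\de s$, and set
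\begin{equation}\label{eq:CS}
\cP(x;\xi)=\frac12\left\{\xi'(0)\hat x(0)+\int_0^1\xi''(q)\hat x(q)\,\de q+\int_0^{\hat q}\frac{\de q}{\hat x(q)}+\log(1-\hat q)\right\},
\qquad \cP(\xi)=\inf_x\cP(x;\xi).
\end{equation}
The choice of $\hat q$ does not affect the value. Talagrand \cite{Tal06}, for even models, and Chen \cite{Che13}, in general, proved that $F_N\to\cP(\xi)$ in probability. We will use neither half of that theorem.

\subsection{Main Result}

Huang and Sellke \cite{HS23} proved a geometric strengthening of the lower bound on $F_N$. Our aim is a simpler proof of it. The statement refers to the minimizer of \eqref{eq:CS}. Given $x$, define on $[0,1)$
\begin{equation}\label{eq:f}
\psi(q)=\int_0^q\!\int_0^s\frac{\de r\,\de s}{\hat x(r)^2},\qquad f=\xi-\psi,\qquad S=\Big\{q\in[0,1):f(q)=\sup_{[0,1)}f\Big\}.
\end{equation}
Since $\hat x(q)=1-q$ near $1$, we have $f(q)\to-\infty$ as $q\to1$. So $S$ is a nonempty compact subset of $[0,1)$.

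\begin{lemma}[{\cite[Proposition 2.1]{Tal06}}]\label{lem:minimizer}
The infimum in \eqref{eq:CS} is attained at a unique $x$, and this $x$ satisfies $\nu(S)=1$.
\end{lemma}

This is a deterministic statement. The identity $\nu(S)=1$ is the first-order condition, since the derivative of $\cP$ along the segment from $\nu$ to the point mass at $q$ is $\frac12(\int f\,\de\nu-f(q))$. From now on $x,\nu,\psi,f,S$ refer to the minimizer, and
\[
E(q)=\frac12\left\{\xi'(0)\hat x(0)+\int_0^q\xi''(s)\hat x(s)\,\de s+\int_0^q\frac{\de s}{\hat x(s)}\right\}.
\]

\begin{definition}
Let $\bbT=\{\emptyset\}\cup[k]\cup\cdots\cup[k]^D$ be the rooted $k$-ary tree of depth $D$. Write $|u|$ for the depth of $u$, and $u\wedge v$ for the depth of the last common ancestor of $u$ and $v$. For $\vec q=(q_0,\ldots,q_D)$, a \textbf{$(k,D,\vec q,\delta)$-ultrametric tree} is a family $(\bsig^u)_{u\in\bbT}$ in $\bbR^N$ with $|R(\bsig^u,\bsig^v)-q_{u\wedge v}|\le\delta$ for all $u,v\in\bbT$.
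\end{definition}

\begin{definition}
For $\|\bsig\|\le1$, let $\Band_{k,\delta}(\bsig)$ be the set of $\vec\brho=(\brho^1,\ldots,\brho^k)\in\cS_N^k$ with $|R(\brho^i-\bsig,\bsig)|\le\delta$ for all $i$ and $|R(\brho^i-\bsig,\brho^j-\bsig)|\le\delta$ for all $i\ne j$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1.5]{HS23}}]\label{thm:main}
Let $\delta,\eps>0$, and let $q_0<\cdots<q_D$ be points of $S$ with $q_D=\max S$. There is $c>0$ such that, for all large $N$ and all $k\le e^{cN}$, with probability at least $1-e^{-cN}$ some $(k,D,\vec q,\delta)$-ultrametric tree $(\bsig^u)_{u\in\bbT}$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item\label{it:energy} for every vertex $u$, $\frac1NH_N(\bsig^u)\ge E(q_{|u|})-\eps$;
\item\label{it:pure} for every leaf $u$,
\[
\frac1{kN}\log\int_{\Band_{k,\delta}(\bsig^u)}\exp\Big(\sum_{i=1}^kH_N(\brho^i)\Big)\,\de\vec\brho\ \ge\ \cP(\xi)-\eps .
\]
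\end{enumerate}
\end{theorem}

The case $k=1$ of \ref{it:pure} gives the lower bound in the Parisi formula.

\begin{corollary}
For every $\eps>0$, $\bbP[F_N\ge\cP(\xi)-\eps]\to1$.
\end{corollary}

\subsection{Previous Approaches to the Lower Bound}

Guerra \cite{Gue03} proved the upper bound in the Parisi formula for Ising spins by interpolation. On the sphere, Talagrand's lower bound \cite{Tal06} rests on interpolation estimates for two coupled replicas. Chen's \cite{Che13} combines the Aizenman--Sims--Starr cavity scheme \cite{ASS03} with Panchenko's ultrametricity theorem \cite{Pan13}. A recent route through Hamilton--Jacobi equations and cavity computations \cite{CM26,CIM26} also covers non-convex multi-species models. These works identify the value of the free energy. Using known properties of the Gibbs measure, Subag \cite{Sub18} constructed trees of pure states with slowly diverging branching. He also introduced the band models and the uniform concentration argument used below.

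The closest work is \cite{HS23}, whose plan of building the tree one level at a time we keep. There the model is cut into pieces of four types, using the fact that $S$ has finitely many components \cite{JT18}. The topologically trivial piece is treated by the Kac--Rice formula, and the full RSB pieces by Subag's algorithm \cite{Sub21}. The RS and 1RSB pieces, which take most of the work, are treated by second moment computations truncated with the help of Guerra's bound; the 1RSB computation counts pairs of critical points. We replace the four analyses by one inequality, Corollary~\ref{cor:key}. We need no structure theorem for $S$, and the tree needs no pruning.

Several of our ingredients have a history. The bound $\int_0^1\sqrt{\xi''}$ on the ground state is due to Subag \cite{Sub21}. Up to an additive constant, $\psi$ is the solution of the dual obstacle problem of Jagannath and Tobasco \cite{JT17,JT18}, and the integral of the square root of a second derivative is their dual functional at zero temperature. Logarithmic covariances are known in physics as the marginal case between one-step and full replica symmetry breaking \cite{FS07,FB08}. Comparing two models by interpolation and positivity is a standard technique; see \cite{GT02,Pan07}, and \cite{BS25} for a lower bound obtained by comparison. Lemma~\ref{lem:chaos} adapts Chatterjee's proof of disorder chaos \cite{Cha09}, and the passage from chaos to multiple valleys is also his. To our knowledge, the new points are the use of $\psi$ on a gap as the covariance of a comparison model, the reduction of the RS case to that comparison, and the use of chaos to obtain exponential branching.

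\begin{remark}
The positivity principle (Lemma~\ref{lem:positivity}) holds for arbitrary measures on a sphere, and carries no information about the value of the free energy. For general $\xi$ it is also an input to \cite{HS23}, through Guerra's bound. There it can be avoided when $\xi$ is convex on $[-1,1]$, whereas we use it in all cases. We do not treat the Parisi upper bound or the large deviation results of \cite{HS23}.
\end{remark}

\section{Band Models}

We will need auxiliary models, so from now on a \textbf{mixture} is any power series $\zeta$ with nonnegative coefficients, $\zeta(0)=0$, and radius of convergence larger than $1$. Let $H_N^\zeta$ be its Hamiltonian \eqref{eq:H}. For $\beta>0$ define
\[
\Phi_\beta(\zeta)=\liminf_{N\to\infty}\frac1{\beta N}\,\bbE\log\int_{\cS_N}e^{\beta H_N^\zeta(\bsig)}\,\de\bsig,
\qquad
\GS(\zeta)=\liminf_{N\to\infty}\frac1N\,\bbE\max_{\cS_N}H_N^\zeta .
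\]
On the sphere $\sqrt a\,\cS_N$, the Hamiltonian is a model with mixture $\zeta(a\,\cdot)$. For $0\le a<b\le1$, the \textbf{band mixture} of \cite{Sub18} is
\begin{equation}\label{eq:band}
\zeta_{a,b}(t)=\zeta\big(a+(b-a)t\big)-\zeta(a)-\zeta'(a)(b-a)t .
\end{equation}
It has no external field. Up to a linear term, it describes the change in $H_N^\zeta$ along an orthogonal step from $\sqrt a\,\cS_N$ to $\sqrt b\,\cS_N$. We use the notation \eqref{eq:band} for the functions $\psi$ and $f$ as well.

An event holds \textbf{with overwhelming probability} if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$.

\subsection{Proof Outline for Theorem~\ref{thm:main}}

\paragraph{Comparison with a Logarithm}
Let $(a,b)$ be a gap of $S$. On this interval $\hat x$ is affine and nonincreasing, so $\psi''=\hat x^{-2}$ has nonnegative Taylor coefficients at $a$. Hence $\psi_{a,b}$ is itself a mixture. It is either quadratic or a multiple of $\ell(r\,\cdot)$ with $r<1$, where
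\[
\ell(t)=-t-\log(1-t)=\sum_{p\ge2}\frac{t^p}{p}.
\]
Because $a,b\in S$, we have $\xi_{a,b}\le\psi_{a,b}$ on $[0,1]$, with equality at $1$. Apart from negative overlaps, which the positivity principle removes, this is the hypothesis of Slepian's inequality. Applying Subag's bound to the comparison model gives
\[
\GS(\xi_{a,b})\ \ge\ \GS(\psi_{a,b})\ \ge\ \int_0^1\sqrt{\psi_{a,b}''(t)}\,\de t\ =\ \int_a^b\frac{\de q}{\hat x(q)}\ =\ E(b)-E(a).
\]
As an example at zero temperature, let $r\approx0.645$ minimize $\ell(r)/r^3$. Then $t^3\le\ell(rt)/\ell(r)$ on $[0,1]$, and we get $\GS(t^3)\ge-\log(1-r)/\sqrt{\ell(r)}\approx1.657$. This is the ground state energy of the pure $3$-spin model.

\paragraph{Exponential Branching}
Without external field, averaging the Gibbs measure over a small resampling of the disorder costs little free energy, and gives every small cap exponentially small mass. Averages of $H_N$ against such measures fluctuate so little that a union bound over all bands is possible. So from any point we can take a good step that is nearly orthogonal to exponentially many prescribed directions, and the tree can be built greedily.

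\subsection{Lower Bounds on Bands}

Theorem~\ref{thm:main} follows quickly from two propositions. The first holds for every mixture and does not involve the variational problem. It is proved in Section~\ref{sec:chaos}.

\begin{proposition}\label{prop:bands}
Let $\zeta$ be a mixture, $H=H_N^\zeta$, $0\le a<b\le1$ and $\delta,\eps>0$. There is $c>0$ such that, with overwhelming probability, the following hold for all $\bsig\in\sqrt a\,\cS_N$.
\begin{enumerate}[label=(\alph*)]
\item\label{it:step} For every $V\subseteq\cS_N$ with $|V|\le e^{cN}$, there is $\btau\in\cS_N$ orthogonal to $\bsig$ such that $|R(\btau,\bv)|\le\delta$ for all $\bv\in V$, and
\[
H(\bsig+\sqrt{b-a}\,\btau)-H(\bsig)\ge N\big(\GS(\zeta_{a,b})-\eps\big).
\]
\item\label{it:leaf} For every $k\le e^{cN}$,
\[
\frac1{kN}\log\int_{\Band_{k,\delta}(\bsig)}\exp\Big(\sum_{i=1}^kH(\brho^i)\Big)\,\de\vec\brho\ \ge\ \frac{H(\bsig)}N+\frac12\log(1-a)+\Phi_1(\zeta_{a,1})-\eps .
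\]
\end{enumerate}
\end{proposition}

The second supplies the values. It is proved in Section~\ref{sec:comparison}.

\begin{proposition}\label{prop:values}
Let $q_*=\max S$. Then:
\begin{enumerate}[label=(\alph*)]
\item\label{it:middle} $\GS(\xi_{a,b})\ge E(b)-E(a)$ for all $a<b$ in $S$;
\item\label{it:root} $\GS(\xi(a\,\cdot))\ge E(a)$ for all $a\in S$;
\item\label{it:last} $\Phi_1(\xi_{q_*,1})\ge\cP(\xi)-E(q_*)-\frac12\log(1-q_*)$.
\end{enumerate}
\end{proposition}

\subsection{Preliminary Gaussian Estimates}

We use three standard facts. The first is the Gibbs variational principle: for a bounded function $Y$ on a sphere,
\begin{equation}\label{eq:gibbs}
\log\int e^{Y}=\max_\mu\Big\{\int Y\,\de\mu-\KL(\mu)\Big\}.
\end{equation}
Here $\KL$ is the relative entropy with respect to the uniform measure, and the maximum is attained at the Gibbs measure, whose density is proportional to $e^Y$.

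The second is Gaussian concentration. If $W$ is the almost surely finite supremum of a separable Gaussian process, not necessarily centered, with variances at most $v$, then
\begin{equation}\label{eq:conc}
\bbP[|W-\bbE W|\ge t]\le2e^{-t^2/2v}.
\end{equation}
In particular $\frac1N\max_{\cS_N} H_N^\zeta$ and, by \eqref{eq:gibbs}, the free energy are within any fixed $\eps$ of their means with overwhelming probability.

The third follows from Jensen's inequality. If $g$ is a centered Gaussian field with constant variance $v$, independent of $Y$, then
\begin{equation}\label{eq:jensen}
0\le\bbE\log\int e^{Y+g}-\bbE\log\int e^{Y}\le\frac v2 .
\end{equation}
In particular $\Phi_\beta\ge0$.

\begin{lemma}\label{lem:lip}
For a mixture $\zeta$, let $\Lambda_N$ be the Lipschitz constant of $H_N^\zeta/N$ on $\{\|\bsig\|\le1\}$ with respect to $\|\cdot\|$, so that also $|H^\zeta_N|\le N\Lambda_N$ there. There is $L=L(\zeta)>0$ such that $\bbE\Lambda_N^2\le L^2$, and $\Lambda_N\le L$ with overwhelming probability. Moreover $\Phi_\beta(\zeta)\to\GS(\zeta)$ as $\beta\to\infty$.
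\end{lemma}

\begin{proof}
Write $\zeta(t)=\sum_p\gamma_p^2t^p$. By the Sudakov--Fernique inequality, a standard Gaussian $p$-tensor has expected injective norm at most $p\sqrt N$. Hence $\bbE\Lambda_N\le\sum_pp^2\gamma_p<\infty$. Also $\Lambda_N$ is a supremum of difference quotients with variances at most $\sum_pp^2\gamma_p^2/N$, so \eqref{eq:conc} gives the first two claims. For $\beta\ge1$, the cap of radius $1/\beta$ around a maximizer has measure at least $(3\beta)^{-N}$. Therefore $\GS(\zeta)-(L+\log3\beta)/\beta\le\Phi_\beta(\zeta)\le\GS(\zeta)$.
\end{proof}

Finally we quote Talagrand's positivity principle \cite[Section 6.6]{Tal03}, in the form given by Panchenko.

\begin{lemma}[{\cite[Theorem 1]{Pan07}}]\label{lem:positivity}
Let $g_p$, $p\ge1$, be centered Gaussian fields on $\cS_N$ with covariances $R(\cdot,\cdot)^p$, and let $U_p$ be uniform on $[0,1]$, all independent. For each $\eps>0$ there is $K=K(\eps)$ such that $g=K\sum_p2^{-p}U_pg_p$ has the following property. For every $N$ and every probability measure $\mu$ on $\cS_N$, the probability measure $\mu_g\propto e^g\mu$ satisfies
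\[
\bbE\,\mu_g^{\otimes2}\{R(\bsig^1,\bsig^2)\le-\eps\}\le\eps .
\]
\end{lemma}

\section{Uniform Bounds on Bands via Disorder Chaos}\label{sec:chaos}

This section proves Proposition~\ref{prop:bands}.

\subsection{Spread Measures in Models without External Field}

In this subsection $\zeta$ is a mixture with $\zeta'(0)=0$. Let $H,H',H''$ be independent copies of $H_N^\zeta$. For $s\in[0,1]$, let $G_s$ and $\widetilde G_s$ be the Gibbs measures on $\cS_N$ of
\[
H_s=\sqrt s\,H+\sqrt{1-s}\,H',\qquad \widetilde H_s=\sqrt s\,H+\sqrt{1-s}\,H'',
\]
and let $\mu_s=\bbE[G_s\mid H]$. Let $R_s$ be the overlap of a sample from $G_s\otimes\widetilde G_s$. Given $H$, this is the overlap of two independent samples from $\mu_s$. Hence, with $\|\cdot\|_2$ the Euclidean norm of a tensor,
\begin{equation}\label{eq:tensor}
\bbE R_s^{2n}=\bbE\|T_n(\mu_s)\|_2^2,\qquad\text{where}\quad T_n(\mu)=\int(\btau/\sqrt N)^{\otimes2n}\,\de\mu(\btau).
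\end{equation}

The next lemma is a version of \cite[Theorem 1.4]{Cha09} that allows odd interactions and remains useful for $n$ of order $N$. The moving exponent in its proof is Lata{\l}a's device; see \cite[Section 1.4]{Tal11}.

\begin{lemma}\label{lem:chaos}
For each $s\in(0,1)$ there is $\theta>0$ such that $\bbE R_s^{2n}\le(16n/N)^{\theta n}$ for all $n,N\ge1$.
\end{lemma}

\begin{proof}
We first treat small $s$. Sample $\bsig^1,\bsig^2$ from $G_s$ and $\btau^1,\btau^2$ from $\widetilde G_s$, independently given the disorder. Each $R_{ij}=R(\bsig^i,\btau^j)$ has the law of $R_s$. In the joint law of $H_s$ and $\widetilde H_s$, only the cross-covariance $sN\zeta(R)$ depends on $s$. So for $\varphi(r)=e^{\lambda Nr^2}$ with fixed $\lambda\ge0$, Gaussian integration by parts gives
\[
\frac{\de}{\de s}\bbE\varphi(R_s)=N\,\bbE\Big[\varphi(R_{11})\big(\zeta(R_{11})-\zeta(R_{12})-\zeta(R_{21})+\zeta(R_{22})\big)\Big]\le4\zeta(1)N\,\bbE\big[R_s^2\varphi(R_s)\big].
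\]
Here we used $|\zeta(r)|\le\zeta(1)r^2$, and then H\"older's inequality $\bbE R_{11}^{2m}R_{ij}^2\le\bbE R_s^{2m+2}$ for each term of the series of $\varphi$. It follows that $\bbE\exp\big((\frac14-4\zeta(1)s)NR_s^2\big)$ is nonincreasing on $[0,s_0]$, where $s_0=1/(2+32\zeta(1))$. The measure $\mu_0$ is uniform by rotational invariance, so the even moments of $\sqrt NR_0$ are at most those of a standard Gaussian. Thus, for $s\le s_0$,
\[
\bbE e^{NR_s^2/8}\le\bbE e^{NR_0^2/4}\le\sqrt2,\qquad\text{and so}\qquad\bbE R_s^{2n}\le\sqrt2\,n!\,(8/N)^n\le(16n/N)^n .
\]

Now let $s=s_0^\theta$ with $0<\theta<1$. Expand $T_n(G_1)$, a function of $H$ with norm at most $1$, in Hermite polynomials of the Gaussian coefficients. Replacing $H$ by $H_s$ and averaging over $H'$ multiplies the part of degree $j$ by $s^{j/2}$. So \eqref{eq:tensor} gives $\bbE R_s^{2n}=\sum_ja_js^j$, where the $a_j\ge0$ do not depend on $s$ and $\sum_ja_j\le1$. By H\"older's inequality, $\bbE R_s^{2n}\le(\bbE R_{s_0}^{2n})^\theta$.
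\end{proof}

\begin{definition}
A probability measure $\mu$ on $\cS_N$ is \textbf{$(\delta,c)$-spread} if $\mu\{\btau:|R(\btau,\bv)|>\delta\}\le e^{-cN}$ whenever $\|\bv\|\le1$.
\end{definition}

\begin{lemma}\label{lem:spread}
Suppose $\zeta'(0)=0$, and let $\beta,\delta,\eps>0$. For some $c>0$ and all large $N$, there is a $(\delta,c)$-spread measure $\mu$, depending measurably on $H$, such that
\[
\bbE\Big[\int H\,\de\mu-\frac1\beta\KL(\mu)\Big]\ge N\big(\Phi_\beta(\zeta)-\eps\big).
\]
\end{lemma}

\begin{proof}
Replacing $\zeta$ by $\beta^2\zeta$, we may assume $\beta=1$. The functional $J(\mu)=\int H\,\de\mu-\KL(\mu)$ is concave, and $H_s-H$ has the law of $(2-2\sqrt s)^{1/2}H$. So by Jensen's inequality, \eqref{eq:gibbs} and Lemma~\ref{lem:lip},
\[
\bbE J(\mu_s)\ge\bbE J(G_s)=\bbE\log\int e^{H_s}-\bbE\int(H_s-H)\,\de G_s\ge\bbE\log\int e^{H}-NL(2-2\sqrt s)^{1/2}.
\]
Fix $s\in(0,1)$ for which the last term is at most $N\eps/2$.

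Take $\theta$ from Lemma~\ref{lem:chaos}, choose $\kappa>0$ with $(16\kappa)^\theta\le(\delta/2)^4$, and put $n=\lfloor\kappa N\rfloor$. By \eqref{eq:tensor} and Markov's inequality, the event $\Omega=\{\|T_n(\mu_s)\|_2\le2^{-n}\delta^{2n}\}$ has probability at least $1-4^{-n}$. On $\Omega$, for all $\|\bv\|\le1$,
\[
\mu_s\{\btau:|R(\btau,\bv)|>\delta\}\le\delta^{-2n}\big\la T_n(\mu_s),(\bv/\sqrt N)^{\otimes2n}\big\ra\le2^{-n}.
\]
Let $\mu=\mu_s$ on $\Omega$, and let $\mu$ be uniform otherwise. In both cases $\mu$ is $(\delta,c)$-spread for a small constant $c$. The change off $\Omega$ lowers $J$ by at most $2N\Lambda_N$, so by Cauchy--Schwarz it lowers $\bbE J$ by at most $2NL2^{-n}=o(1)$.
\end{proof}

\subsection{Uniformity over Bands}

Now let $\zeta,H,a,b$ be as in Proposition~\ref{prop:bands}. For $\bw\in\cS_N$, let $\cS_\bw=\cS_N\cap\bw^\perp$ and
\[
X_\bw(\btau)=H(\sqrt a\,\bw+\sqrt{b-a}\,\btau)-H(\sqrt a\,\bw),\qquad\btau\in\cS_\bw .
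\]
We follow the uniform concentration argument of \cite{Sub18}, with spread measures in place of orthogonal replicas.

\begin{lemma}\label{lem:uniform}
Let $\beta,\delta,\eps>0$. There is $c>0$ such that, with overwhelming probability, for all $\bw\in\cS_N$ and all $V\subseteq\cS_N$ with $|V|\le e^{cN}$,
\begin{equation}\label{eq:uniform}
\frac1{\beta N}\log\int_Ae^{\beta X_\bw(\btau)}\,\de\btau\ge\Phi_\beta(\zeta_{a,b})-\eps,
\qquad A=\{\btau\in\cS_\bw:|R(\btau,\bv)|\le\delta\ \ \forall\bv\in V\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_\beta(\zeta_{a,b})$. We prove the bound with $6\eps$ in place of $\eps$. Decreasing $\delta$ strengthens the claim, so we may assume that $\delta$ is small in terms of $\zeta$ and $\eps$. Define
\[
W(\bw)=\frac1N\sup_\mu\Big\{\int X_\bw\,\de\mu-\frac1\beta\KL(\mu)\Big\},
\]
where $\mu$ ranges over the $(\delta,2c)$-spread measures on $\cS_\bw$, and $\KL$ is relative to the uniform measure on $\cS_\bw$. These functionals of $X_\bw$ are uniformly Lipschitz on the separable space $C(\cS_\bw)$, so a fixed countable family of $\mu$ gives the same supremum.

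\emph{The mean.} For fixed $\bw$, the process $X_\bw$ has covariance
\begin{equation}\label{eq:cov}
N\big[\zeta(a+(b-a)R)-\zeta(a)\big]=N\zeta_{a,b}(R)+N\zeta'(a)(b-a)R .
\end{equation}
Identify $\cS_\bw$ with $\cS_{N-1}$, preserving overlaps. In law, $X_\bw$ is then $\sqrt{N/(N-1)}\,H_{N-1}^{\zeta_{a,b}}$ plus an independent centered linear field. Apply Lemma~\ref{lem:spread} to $H_{N-1}^{\zeta_{a,b}}$. For small $c$ the resulting $\mu$ is $(\delta,2c)$-spread in $\cS_N$, as one sees by projecting $\bv$ onto $\bw^\perp$. The linear field is independent of $\mu$, so its integral against $\mu$ has mean zero. The factor $\sqrt{N/(N-1)}$ changes the expected integral by $O(1)$. Hence $\bbE W(\bw)\ge\Phi-2\eps$ for large $N$.

\emph{Concentration.} By \eqref{eq:cov}, for a deterministic spread $\mu$ the variance of $\frac1N\int X_\bw\,\de\mu$ is at most
\[
\frac{\zeta'(1)}N\iint|R(\btau,\btau')|\,\de\mu(\btau)\,\de\mu(\btau')\le\frac{\zeta'(1)(\delta+e^{-2cN})}N .
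\]
So for large $N$, \eqref{eq:conc} gives $\bbP[W(\bw)\le\Phi-3\eps]\le2\exp(-\eps^2N/(C\delta))$, where $C$ depends only on $\zeta$. Take an $\frac\eps{2L}$-net of $\cS_N$ with at most $(1+4L/\eps)^N$ points. Since $\delta$ is small, with overwhelming probability $W\ge\Phi-3\eps$ on the whole net and $\Lambda_N\le L$. We work on this event.

Given $\bw,\bw'$, let $O$ be the rotation in a plane containing them that takes $\bw$ to $\bw'$. It satisfies $\|O-I\|_{\rm op}=\|\bw-\bw'\|$, so $|X_{\bw'}(O\btau)-X_\bw(\btau)|\le2NL\|\bw-\bw'\|$. Rotations preserve entropy and the spread property. Hence $W$ is $2L$-Lipschitz, and $W\ge\Phi-4\eps$ everywhere.

\emph{Removing the caps.} Given $\bw$ and $V$, choose $\mu$ with value at least $\Phi-5\eps$ in the definition of $W(\bw)$. A union bound gives $\mu(A^c)\le e^{-cN}$. Applying \eqref{eq:gibbs} to $Y=\beta X_\bw-N^2\mathbf 1_{A^c}$, and using $|X_\bw|\le LN$, we get
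\[
\log\Big(\int_Ae^{\beta X_\bw}+e^{\beta LN-N^2}\Big)\ge\beta N(\Phi-5\eps)-N^2e^{-cN}.
\]
For large $N$ this gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bands}]
Write $\bsig=\sqrt a\,\bw$, with $\bw\in\cS_N$ arbitrary if $a=0$. For \ref{it:step}, choose $\beta$ with $\Phi_\beta(\zeta_{a,b})\ge\GS(\zeta_{a,b})-\eps/2$ and use Lemma~\ref{lem:uniform} with $\eps/2$. The left side of \eqref{eq:uniform} is at most $\frac1N\max_AX_\bw$, so a maximizer $\btau\in A$ works.

For \ref{it:leaf}, use Lemma~\ref{lem:uniform} with $b=\beta=1$ and tolerances $\delta/2,\eps/2$, and assume $\Lambda_N\le L$. A uniform point of $\cS_N$ can be written as $\brho=t\bw+\sqrt{1-t^2}\,\btau$. Here $\btau$ is uniform on $\cS_\bw$, and $t$ is independent with density proportional to $(1-t^2)^{(N-3)/2}$. The interval $I=[\sqrt a,\sqrt a+1/N]$ has probability $(1-a)^{N/2}e^{o(N)}$. For $t\in I$,
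\[
\|\brho-\bsig-\sqrt{1-a}\,\btau\|=O(1/N),\qquad\text{and so}\qquad H(\brho)\ge H(\bsig)+X_\bw(\btau)-O(1).
\]
In particular, for large $N$, $\vec\brho\in\Band_{k,\delta}(\bsig)$ whenever all $t_i\in I$ and $|R(\btau^i,\btau^j)|\le\delta/2$ for all $i\ne j$. Restrict the integral to this set. Integrate out $\btau^k,\btau^{k-1},\ldots,\btau^1$ in this order, using \eqref{eq:uniform} with $V=\{\btau^1,\ldots,\btau^{i-1}\}$ for $\btau^i$. Each replica contributes a factor of at least
\[
(1-a)^{N/2}\exp\big(H(\bsig)+N\Phi_1(\zeta_{a,1})-N\eps/2-o(N)\big),
\]
where $o(N)$ does not depend on $k$ or $\bsig$.
\end{proof}

\section{Ground State and Free Energies via Gaussian Comparison}\label{sec:comparison}

This section proves Proposition~\ref{prop:values}.

\subsection{The Comparison Inequality}

We first recover, from Proposition~\ref{prop:bands}, four inequalities of Subag \cite{Sub18,Sub21}.

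\begin{lemma}\label{lem:subag}
For every mixture $\zeta$ and all $0\le a<m<b\le1$,
\begin{align}
\GS(\zeta(b\,\cdot))&\ge\GS(\zeta(a\,\cdot))+\GS(\zeta_{a,b}),\label{eq:tap0}\\
\Phi_1(\zeta)&\ge\GS(\zeta(a\,\cdot))+\tfrac12\log(1-a),\label{eq:tap1}\\
\GS(\zeta_{a,b})&\ge\GS(\zeta_{a,m})+\GS(\zeta_{m,b}),\label{eq:super}\\
\GS(\zeta_{a,b})&\ge\int_a^b\sqrt{\zeta''(q)}\,\de q.\label{eq:hessian}
\end{align}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:bands} with $V=\emptyset$ and $k=1$ at a maximizer of $H_N^\zeta$ on $\sqrt a\,\cS_N$. Since maxima and free energies concentrate, and $\Phi_1(\zeta_{a,1})\ge0$, we obtain \eqref{eq:tap0} and \eqref{eq:tap1}. Inequality \eqref{eq:super} is \eqref{eq:tap0} for the mixture $\zeta_{a,b}$ and the pair $(\frac{m-a}{b-a},1)$.

By Jensen's inequality, deleting all but the quadratic part of a Hamiltonian cannot increase its expected maximum. The top eigenvalue of a GOE matrix gives $\GS(\gamma^2t^2)=\sqrt2\,\gamma$. Hence $\GS(\zeta_{a,b})\ge\zeta_{a,b}''(0)^{1/2}=(b-a)\sqrt{\zeta''(a)}$. Summing this bound over finer and finer partitions of $[a,b]$ by \eqref{eq:super} proves \eqref{eq:hessian}.
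\end{proof}

Next is a Slepian-type inequality whose hypothesis involves only nonnegative overlaps.

\begin{lemma}\label{lem:compare}
Let $\zeta,\eta$ be mixtures such that $\zeta-\eta$ attains its maximum over $[0,1]$ at $1$. Then $\GS(\zeta)\ge\GS(\eta)$.
\end{lemma}

\begin{proof}
The function $\Delta(t)=(\zeta-\eta)(1)-(\zeta-\eta)(t)$ is nonnegative on $[0,1]$, and $C$-Lipschitz on $[-1,1]$ for some $C$. Fix $\beta,\eps>0$ and take $g$ from Lemma~\ref{lem:positivity}. With the three fields independent, let
\[
\phi(s)=\frac1{\beta N}\,\bbE\log\int_{\cS_N}\exp\big(\beta\sqrt s\,H_N^\zeta+\beta\sqrt{1-s}\,H_N^\eta+g\big).
\]
Let $R$ be the overlap of two independent samples from the corresponding Gibbs measure. Gaussian integration by parts gives, for $0<s<1$,
\[
\phi'(s)=\frac\beta2\,\bbE\Delta(R)\ge-\frac{\beta C}2\big(\eps+\bbP[R\le-\eps]\big)\ge-\beta C\eps .
\]
The last step is Lemma~\ref{lem:positivity}, applied conditionally on $H_N^\zeta$ and $H_N^\eta$. Given $(U_p)$, the field $g$ is Gaussian with constant variance at most $K^2$, so by \eqref{eq:jensen} it changes $\phi(0)$ and $\phi(1)$ by $O(1/N)$. Thus $\Phi_\beta(\zeta)\ge\Phi_\beta(\eta)-\beta C\eps$. Let $\eps\to0$ and then $\beta\to\infty$.
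\end{proof}

If $\eta'(0)=0$ then $\eta=\eta_{0,1}$, so Lemma~\ref{lem:compare} and \eqref{eq:hessian} combine into the inequality from which all our values follow.

\begin{corollary}\label{cor:key}
Let $\zeta,\eta$ be mixtures with $\eta'(0)=0$. If $\zeta-\eta$ attains its maximum over $[0,1]$ at $1$, then
\[
\GS(\zeta)\ge\int_0^1\sqrt{\eta''(t)}\,\de t .
\]
\end{corollary}

\subsection{Ground State Energies}

We record two consequences of the definition of $S$. First, $f'=0$ on $S$. This is clear at positive points of $S$, and if $0\in S$ then $0\ge f'(0)=\xi'(0)\ge0$. Second,
\begin{equation}\label{eq:E}
E(q)=\int_0^q\frac{\de s}{\hat x(s)}\qquad\text{for all }q\in S .
\end{equation}
Indeed, since $f''=\xi''-\hat x^{-2}$, twice the difference of the two sides equals
\[
f'(0)\hat x(0)+\int_0^qf''\hat x=f'(q)\hat x(q)+\int_0^qf'x=\int_{[0,q]}\big(f(q)-f(t)\big)\,\nu(\de t),
\]
and this vanishes because $\nu(S)=1$.

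\begin{proof}[Proof of Proposition~\ref{prop:values}\ref{it:middle} and \ref{it:root}]
Suppose first that $a<b$ lie in $S$ and $(a,b)\cap S=\emptyset$. Then $x$ is constant on $[a,b)$, so
\[
\psi_{a,b}''(t)=\frac{(b-a)^2}{\big(\hat x(a)-x(a)(b-a)t\big)^2},\qquad 0\le t\le1 .
\]
This function has nonnegative Taylor coefficients. Its radius of convergence exceeds $1$, because $\hat x(a)-x(a)(b-a)=\hat x(b)>0$. So $\psi_{a,b}$ is a mixture without external field. Since $f'(a)=0$,
\[
\xi_{a,b}(t)-\psi_{a,b}(t)=f(a+(b-a)t)-f(a),
\]
which is maximal at $t=1$ because $b\in S$. Corollary~\ref{cor:key} gives
\begin{equation}\label{eq:gap}
\GS(\xi_{a,b})\ge\int_a^b\frac{\de q}{\hat x(q)} .
\end{equation}

For general $a<b$ in $S$, let $U$ be a finite union of components of the open set $[a,b]\setminus S$, and cut $[a,b]$ at their endpoints. Use \eqref{eq:gap} on these components and \eqref{eq:hessian} on the other pieces. By \eqref{eq:super},
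\[
\GS(\xi_{a,b})\ge\int_U\frac{\de q}{\hat x(q)}+\int_{S\cap[a,b]}\sqrt{\xi''(q)}\,\de q .
\]
Since $f'=0$ on $S$, we have $f''=0$, that is $\sqrt{\xi''}=1/\hat x$, at every non-isolated point of $S$. The isolated points form a countable set. Letting $U$ increase to $[a,b]\setminus S$ therefore proves \eqref{eq:gap} for all $a<b$ in $S$. By \eqref{eq:E}, this is \ref{it:middle}.

By \ref{it:middle} and \eqref{eq:tap0}, it suffices to prove \ref{it:root} for $a=\min S$. If $a=0$, both sides vanish. Otherwise $x=0$ on $[0,a)$, so $\psi(at)=a^2t^2/(2\hat x(0)^2)$ for $t\in[0,1]$, which is a mixture. The difference $\xi(at)-\psi(at)=f(at)$ is maximal at $t=1$. So Corollary~\ref{cor:key} gives $\GS(\xi(a\,\cdot))\ge a/\hat x(0)=E(a)$.
\end{proof}

\subsection{Free Energy of the Pure States}

The remaining bound is at positive temperature. We reduce it to a ground state bound by adding an interaction of high degree, just strong enough that the mixture touches $\ell$.

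\begin{lemma}\label{lem:RS}
If a mixture $\zeta$ satisfies $\zeta<\ell$ on $(0,1)$, then $\Phi_1(\zeta)\ge\zeta(1)/2$.
\end{lemma}

\begin{proof}
The function $h=\ell-\zeta$ is analytic on $(-1,1)$, positive on $(0,1)$, and tends to $\infty$ at $1$. Let $p$ be an integer larger than its order of vanishing at $0$. Then $h(t)/t^p$ attains a minimum $\lambda>0$ over $(0,1)$ at some $q=q(p)$, and $qh'(q)=ph(q)$. For each $r<1$, the ratio $th'(t)/h(t)$ is bounded on $(0,r]$. Hence $q\to1$ and $h(q)\to\infty$ as $p\to\infty$. Since $h'(q)\le\ell'(q)\le1/(1-q)$,
\[
1-q^p\le p(1-q)\le\frac1{h(q)} .
\]
It follows that $q^p\to1$ and $\lambda-h(q)=q^{-p}h(q)(1-q^p)\le q^{-p}$.

The mixture $\tilde\zeta(t)=\zeta(t)+\lambda t^p$ is at most $\ell$ on $[0,1)$, with equality at $q$. So Corollary~\ref{cor:key} with $\eta=\ell(q\,\cdot)$ gives $\GS(\tilde\zeta(q\,\cdot))\ge-\log(1-q)$, and then \eqref{eq:tap1} gives $2\Phi_1(\tilde\zeta)\ge-\log(1-q)$. Removing the added interaction by \eqref{eq:jensen}, we find
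\[
2\Phi_1(\zeta)\ge-\log(1-q)-\lambda=\zeta(q)+q-\big(\lambda-h(q)\big)\ge\zeta(q)+q-q^{-p}.
\]
The right side tends to $\zeta(1)$ as $p\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:values}\ref{it:last}]
On $[q_*,1]$ we have $\hat x(q)=1-q$, so $\psi_{q_*,1}=\ell$. Since $f'(q_*)=0$ and $q_*=\max S$,
\[
\xi_{q_*,1}(t)-\ell(t)=f(q_*+(1-q_*)t)-f(q_*)<0,\qquad0<t<1 .
\]
By Lemma~\ref{lem:RS}, and \eqref{eq:CS} with $\hat q=q_*$,
\[
\Phi_1(\xi_{q_*,1})\ge\frac12\xi_{q_*,1}(1)=\frac12\int_{q_*}^1\xi''(q)(1-q)\,\de q=\cP(\xi)-E(q_*)-\frac12\log(1-q_*).\qedhere
\]
\end{proof}

\section{Building the Tree: Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eps'=\eps/(D+2)$ and $\delta'=\delta/(D+1)$. Let $r_d=\sqrt{q_d-q_{d-1}}$, with $q_{-1}=0$. Apply Proposition~\ref{prop:bands} to $\xi$, with tolerances $\delta',\eps'$, for the pairs $(q_0,q_1),\ldots,(q_{D-1},q_D),(q_D,1)$. Let $c_1$ be the smallest of the resulting constants. With overwhelming probability all these conclusions hold. By Proposition~\ref{prop:values}\ref{it:root} and concentration, with overwhelming probability there is also $\btau^\emptyset\in\cS_N$ such that $\bsig^\emptyset=r_0\btau^\emptyset$ satisfies $H_N(\bsig^\emptyset)\ge N(E(q_0)-\eps')$. We work on these events, and take $c\le c_1/(D+1)$ small enough that their intersection has probability at least $1-e^{-cN}$. For $k\le e^{cN}$ and large $N$, we have $|\bbT|\le(D+1)k^D\le e^{c_1N}$.

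Visit the non-root vertices in breadth-first order. Suppose $u$ has depth $d$ and parent $u^-$, and let $V$ be the set of directions $\btau^v$ chosen so far. By Propositions~\ref{prop:bands}\ref{it:step} and \ref{prop:values}\ref{it:middle}, there is $\btau^u\in\cS_N$, orthogonal to $\bsig^{u^-}$ and with $|R(\btau^u,\bv)|\le\delta'$ for all $\bv\in V$, such that $\bsig^u=\bsig^{u^-}+r_d\btau^u\in\sqrt{q_d}\,\cS_N$ satisfies
\[
H_N(\bsig^u)-H_N(\bsig^{u^-})\ge N\big(E(q_d)-E(q_{d-1})-\eps'\big).
\]

Each $\bsig^u$ is the sum of $r_{|w|}\btau^w$ over the ancestors $w$ of $u$, including $u$ itself. In the resulting expansion of $R(\bsig^u,\bsig^v)$, the terms pairing a direction with itself sum to $q_{u\wedge v}$. The others sum in absolute value to at most $\delta'(\sum_dr_d)^2\le\delta'(D+1)=\delta$. So the points form a $(k,D,\vec q,\delta)$-ultrametric tree.

Summing the increments gives $\frac1NH_N(\bsig^u)\ge E(q_{|u|})-(D+1)\eps'$, which proves \ref{it:energy}. For a leaf $u$, we have $\Band_{k,\delta'}(\bsig^u)\subseteq\Band_{k,\delta}(\bsig^u)$. So by Propositions~\ref{prop:bands}\ref{it:leaf} and \ref{prop:values}\ref{it:last}, the left side of \ref{it:pure} is at least
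\[
E(q_D)-(D+1)\eps'+\tfrac12\log(1-q_D)+\Phi_1(\xi_{q_D,1})-\eps'\ \ge\ \cP(\xi)-\eps .\qedhere
\]
\end{proof}

\end{document}
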